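\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ly}{\mathcal{L}_\beta}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Div}{\nabla\cdot}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\bO}{\overline\Omega}

\begin{document}

\title[Decay and regularity for the extended DMK model]{Exponential convergence and global classical solutions for a continuous congested transport dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The extended Dynamic Monge--Kantorovich model couples an elliptic equation with a conductivity that grows as the power $\beta$ of the flux. For $0<\beta<1$, Facca, Cardin and Putti showed that its Lyapunov functional is minimized by the conductivity of a $p$-Poisson problem, and conjectured that the dynamics converges to it. We prove that every finite-energy solution approaches the minimum exponentially fast, with rate $(1-\beta)/36$. The estimate does not depend on the dimension, the domain or the forcing, and the rate is optimal up to a numerical factor. In the plane, for $1/2<\beta<2\sqrt2-2$, we also construct global classical solutions for data of arbitrary size. Their conductivity is H\"older continuous at all times and converges uniformly away from the sources and sinks. The regularity comes from a pointwise inequality that bounds the growth of the conductivity gradient by a Jacobian determinant.
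\end{abstract}

\keywords{Congested transport, $p$-Laplacian, Dynamic Monge--Kantorovich equations, convergence rate, global regularity}

\maketitle

\section{Introduction}

In this paper we study the long-time behavior and the regularity of the extended Dynamic Monge--Kantorovich (DMK) model of Facca, Cardin and Putti \cite{FCP}. Let $\Omega\subset\R^d$ be open, bounded and convex, and let $f$ be a forcing term with zero mean. The unknowns are a conductivity $\mu$ and a potential $u$ such that
\begin{subequations}\label{eq:sys}
\begin{align}
&-\Div(\mu(t)\nabla u(t))=f,\label{eq:ell}\\
&\mu'(t)=|\mu(t)\nabla u(t)|^\beta-\mu(t),\label{eq:dyn}\\
&\mu(0)=\mu_0>0,
\end{align}
\end{subequations}
with no flux through $\partial\Omega$. We consider the congested regime $0<\beta<1$ and write
\[
\eps=1-\beta,\qquad q=2-\beta,\qquad p=\frac q\eps,\qquad r=\frac q\beta .
\]
Denoting by $u_\mu$ the solution of \eqref{eq:ell} with conductivity $\mu$, set
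\[
\Ly(\mu)=\cE(\mu)+\frac1{2r}\int_\Omega\mu^r\,dx,\qquad
\cE(\mu)=\frac12\int_\Omega\mu|\nabla u_\mu|^2\,dx .
\]
Propositions 1 and 2 of \cite{FCP} state that $\Ly$ decreases along regular trajectories and that its only minimizer is $\mu^*=|\nabla u^*|^{p-2}$, where $u^*$ solves the Neumann problem for
\begin{equation}\label{eq:plap}
-\Div(|\nabla u^*|^{p-2}\nabla u^*)=f .
\end{equation}
Conjecture 1 of that paper predicts that the trajectories converge to $(\mu^*,u^*)$. Their existence is assumed there. For $\beta=1$, H\"older continuous solutions were constructed for a short time in \cite{FCP18}.

Later work has obtained global results by changing the dynamics. Facca and Piazzon \cite{FP} study a gradient flow of the functional corresponding to $\beta=1$. Haskovec, Markowich and Zampini \cite{HMZ25,HMZ26} study the $L^2$ gradient flow of energies of the type $\Ly$. With a positive background conductivity they obtain global solutions from the theory of maximal monotone operators, and weak convergence to a minimizer. This theory does not apply to \eqref{eq:dyn}. The relaxed Ka\v canov scheme of Balci, Diening and Storn \cite{BDS} is a time-discrete relative of \eqref{eq:sys} in which the flux is truncated from above and below. It converges linearly for fixed truncation levels. For $\beta=1$ there is also a convergence theory on graphs and for linear programs \cite{BMV,Bon}.

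We prove two results for system \eqref{eq:sys} itself. The first (Theorem \ref{th:rate}) replaces the monotonicity and the minimality of \cite{FCP} with the estimate
\[
\Ly(\mu(t))-\Ly(\mu^*)\le 3(p-1)^2\,e^{-t/(36(p-1))}\,\big(\Ly(\mu_0)-\Ly(\mu^*)\big).
\]
It holds in every dimension, for every $0<\beta<1$ and for every finite-energy solution. No truncation is needed, and $\mu^*$ may vanish on a large set. The number $1/36$ cannot be replaced by one larger than $2$. The proof adds to $\Ly$ a function of the ratio $\mu/\mu^*$. This device is modeled on the relative entropies used for $\beta=1$ in finite dimensions, as in \cite{Bon}, but our corrector stays bounded as $\mu/\mu^*\to0$.

The second result (Theorem \ref{th:reg}) is that in two dimensions, for
\[
\tfrac12<\beta<2\sqrt2-2,\qquad\text{that is,}\qquad 3<p<4+2\sqrt2,
\]
the system has a classical solution for all times, with no smallness assumption. The difficulty is that \eqref{eq:dyn} has no diffusion, and the Schauder estimates for \eqref{eq:ell} are superlinear in the H\"older norm of $\mu$. For the stationary equation, regularity in the plane follows from the quasiregularity of the gradient map, shown by Bojarski and Iwaniec \cite{BI} and Manfredi \cite{Man}. At a fixed time the flux of \eqref{eq:sys} has no such structure, because $\mu$ depends on the whole past. We show that a suitable power of the flux satisfies a distortion inequality after integration in time. Widman's hole-filling argument \cite{Wid} then applies. The zeros of the flux are handled by testing with a negative power of its modulus, in the spirit of Damascelli and Sciunzi \cite{DS}.

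\section{The Lyapunov functional and its decay}

In this section $f$ is a continuous linear functional on $W^{1,p}(\Omega)$ that vanishes on constants. We write $\sigma^*=\mu^*\nabla u^*$, so that $\langle f,\varphi\rangle=\int_\Omega\sigma^*\cdot\nabla\varphi\,dx$, and we assume that
\begin{equation}\label{eq:H}
\sigma^*\in L^2(\Omega;\R^d).
\end{equation}
This covers the setting $f\in L^2(\Omega)$ of \cite{FCP}. Indeed, for such $f$ on a bounded convex domain, $\sigma^*\in W^{1,2}$ by a theorem of Cianchi and Maz'ya \cite[Theorem 2.3]{CM} (the case $d=1$ is elementary). We shall use the identities
\[
|\sigma^*|^\beta=\mu^*,\qquad |\nabla u^*|^2=(\mu^*)^{r-1},\qquad r-1=\frac{2\eps}\beta,\qquad \frac1r+\frac2p=1 .
\]

Call $\mu$ \emph{admissible} if $\mu\in L^r(\Omega)$ and $\operatorname{ess\,inf}\mu>0$. Let $H_\mu\subset H^1(\Omega)/\R$ be the completion of $W^{1,p}(\Omega)/\R$ in the norm $(\int\mu|\nabla\varphi|^2)^{1/2}$. The potential $u_\mu\in H_\mu$ is defined by
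\begin{equation}\label{eq:weak}
\int_\Omega\mu\nabla u_\mu\cdot\nabla\varphi\,dx=\int_\Omega\sigma^*\cdot\nabla\varphi\,dx\qquad\text{for all }\varphi\in H_\mu .
\end{equation}
Then, as in \cite{FCP},
\begin{equation}\label{eq:dual}
\cE(\mu)=\sup_{\varphi\in W^{1,p}}\Big\{\langle f,\varphi\rangle-\frac12\int_\Omega\mu|\nabla\varphi|^2\,dx\Big\}.
\end{equation}
A \emph{finite-energy solution} on $[0,T)$, $T\le\infty$, is a locally Lipschitz curve $\mu:[0,T)\to L^r(\Omega)$ of admissible functions that satisfies \eqref{eq:dyn} for a.e.\ $t$, with $u(t)=u_{\mu(t)}$. We write $\sigma=\mu\nabla u$ and
\begin{align*}
\cP&=\int_\Omega\mu|\nabla u-\nabla u^*|^2\,dx,\\
\cB&=\int_\Omega\Big(\frac{\mu^r-(\mu^*)^r}r-(\mu^*)^{r-1}(\mu-\mu^*)\Big)dx,\\
\cD&=\int_\Omega(|\sigma|^\beta-\mu)(|\nabla u|^2-\mu^{r-1})\,dx .
\end{align*}
The first two quantities are nonnegative. With $\tau=|\nabla u|\mu^{(1-r)/2}$, the integrand of the third is
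\begin{equation}\label{eq:tau}
\mu^r(\tau^\beta-1)(\tau^2-1)\ge\beta\mu^r(\tau-1)^2 .
\end{equation}
This follows from $1-\tau^\beta\ge\beta(1-\tau)$ if $\tau\le1$, and from $\tau^\beta-1\ge\beta(\tau-1)/\tau$ if $\tau\ge1$.

We begin by putting the two propositions of \cite{FCP} in the form that we need.

\begin{Prop}\label{pr:basic}
For every admissible $\mu$,
\begin{gather}
2\big(\Ly(\mu)-\Ly(\mu^*)\big)=\cP+\cB,\label{eq:gap}\\
\cP=\int_\Omega(\mu^*-\mu)\nabla u^*\cdot(\nabla u-\nabla u^*)\,dx.\label{eq:orth}
\end{gather}
Along a finite-energy solution, for $0\le s<t<T$,
\begin{equation}\label{eq:diss}
(\cP+\cB)(t)+\int_s^t\cD\le(\cP+\cB)(s).
\end{equation}
\end{Prop}

\begin{proof}
Taking $\varphi=u^*$ in \eqref{eq:weak} gives $\int\sigma\cdot\nabla u^*=\int(\mu^*)^r$. Hence
\[
\cP=2\cE(\mu)-2\int(\mu^*)^r+\int\mu(\mu^*)^{r-1}.
\]
Since $2\Ly(\mu^*)=(1+1/r)\int(\mu^*)^r$, this is \eqref{eq:gap}. Taking $\varphi=u-u^*$ gives \eqref{eq:orth}.

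Along a solution $e^t\mu(t)$ is nondecreasing, so $e^{-t}\cE(\mu(t))=\cE(e^t\mu(t))$ is nonincreasing. Thus $\cE(\mu(t))$ is differentiable a.e., and its increments are bounded above by the integral of its derivative. By \eqref{eq:weak} at time $s$, \eqref{eq:dual} and Young's inequality,
\[
\frac{\cE(\mu(t))-\cE(\mu(s))}{t-s}\le\frac12\int_\Omega\frac{|\sigma(s)|^2}{t-s}\Big(\frac1{\mu(t)}-\frac1{\mu(s)}\Big)dx .
\]
For $0<t-s\le1$ the integrand is at most $2|\sigma(s)|^2/\mu(s)\in L^1$. Fatou's lemma gives $\frac d{dt}\cE\le-\frac12\int|\nabla u|^2\mu'$ for a.e.\ time. Adding the derivative of $\frac1{2r}\int\mu^r$ proves \eqref{eq:diss}.
\end{proof}

\subsection{Exponential decay for $0<\beta<1$}

\begin{Theo}\label{th:rate}
Let $0<\beta<1$ and assume \eqref{eq:H}. Every finite-energy solution on $[0,T)$ satisfies, for all $t<T$,
\begin{equation}\label{eq:rate}
\Ly(\mu(t))-\Ly(\mu^*)\le\frac3{(1-\beta)^2}\,e^{-(1-\beta)t/36}\,\big(\Ly(\mu_0)-\Ly(\mu^*)\big).
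\end{equation}
If $T=\infty$, the quantities
\[
\|\mu(t)-\mu^*\|_{L^r},\qquad\|\sigma(t)-\sigma^*\|_{L^q},\qquad\int_\Omega\mu(t)|\nabla u(t)-\nabla u^*|^2\,dx
\]
tend to zero exponentially fast.
\end{Theo}

The proof rests on some scalar inequalities. For $m>0$ and $g\ge0$ put $\zeta=m^{\eps/\beta}$ and
\[
\dot m=(mg)^\beta-m=m^\beta(g^\beta-\zeta^\beta),\qquad Q=\dot m\,(g^2-\zeta^2),\qquad\Psi(m)=\int_1^m(s^{r-1}-1)\,ds .
\]
Define nonnegative functions $V$ and $H$ by $V(1)=0$ and
\begin{align*}
V'(m)&=(m-1)m^{\eps/2-1},& H(m)&=(1-m)(1-m^{\eps/2})&&\text{if }m\le1,\\
V'(m)&=\beta^{-1}(m-1)m^{-\beta},& H(m)&=\beta^{-1}(m-1)(m^\eps-1)&&\text{if }m\ge1 .
\end{align*}

\begin{Lemma}\label{le:scalar}
For all $m>0$ and $g\ge0$,
\begin{enumerate}
\item[(a)] $V'(m)\dot m+(1-m)(g-1)+H\le Q$;
\item[(b)] $\eps V\le2H$ and $\eps^2V\le4\Psi$;
\item[(c)] $\eps\Psi\le8Q+8m(g-1)^2+2H$.
\end{enumerate}
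\end{Lemma}

\begin{proof}
We repeatedly use the inequality $s^\gamma\le1+\gamma(s-1)$ for $s\ge0$, $0<\gamma<1$.

\emph{Case $m\ge1$.} The left side of (a) equals $(m-1)\big(\beta^{-1}(g^\beta-1)-(g-1)\big)\le0$. For (b), we have $V\le\beta^{-1}(m-1)\int_1^ms^{-\beta}ds=H/\eps$, and
\begin{equation}\label{eq:Vprime}
\Psi'(m)=m^{2\eps/\beta}-1\ge\frac{m^\eps-1}\beta=\frac{m-m^\beta}{\beta m^\beta}\ge\eps V'(m).
\end{equation}
For (c), the substitution $s=y^{\beta/\eps}$ gives
\[
\eps\Psi=\beta\int_1^\zeta\Big(y-\frac1y\Big)y^{\beta/\eps}\,dy\le\beta m(\zeta-1)^2\le2\beta m(g-\zeta)^2+2m(g-1)^2 .
\]
Moreover $Q\ge\beta m(g-\zeta)^2$, by \eqref{eq:tau} with $\tau=g/\zeta$.

\emph{Case $m<1$.} Put $y=mg$, $a=y^\beta/m$ and $\omega=m^{\eps/2}$, so that $g=ay^\eps$ and $\dot m=m(a-1)$. The left side of (a) equals
\[
(1-m)\,a\,(y^\eps-\omega).
\]
This is nonpositive if $y^2\le m$. If $y^2>m$, then $a\ge m^{-1/2}$, and so $(1-m)a\le2(1-\sqrt m)a\le2(a-1)$. Also $y^\eps-\omega\le\frac\eps2(y^2/m-1)$. The left side of (a) is therefore at most
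\[
\eps(a-1)(y^2/m-1)\le(a-1)(y^2/m-m^r)=Q .
\]
For (b), $V\le(1-m)\int_m^1s^{\eps/2-1}ds=2H/\eps$. Furthermore $H\le(1-m)^2\le2\Psi/\eps$, because $1-s^{r-1}\ge1-s^\eps\ge\eps(1-s)$ on $[0,1]$.

For (c), we have $\Psi\le(1-m)(1-\zeta^2)$ and $\eps(1-m)\le1-\zeta^\beta$. Hence $\eps\Psi\le(1-\zeta^\beta)(1-\zeta^2)$. If $g\le(1+\zeta)/2$, this is at most $2(1-\zeta)^2\le8(1-g)^2$. If $g>(1+\zeta)/2$, then $g^\beta-\zeta^\beta\ge\frac12(1-\zeta^\beta)$ and $g^2-\zeta^2\ge\frac14(1-\zeta^2)$, so $m^\beta\eps\Psi\le8Q$. In both cases $m\eps\Psi\le8Q+8m(g-1)^2$. Finally, $(1-m)\eps\Psi\le\eps(1-m)^2\le2H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
On $\Omega_+=\{\mu^*>0\}$ set
\[
m=\frac\mu{\mu^*},\qquad g=\frac{|\nabla u|}{|\nabla u^*|},\qquad d\pi=(\mu^*)^r\,dx .
\]
Equation \eqref{eq:dyn} becomes $m'=\dot m$. The contributions of $\Omega_+$ to $\cB$ and $\cD$ are $\int\Psi\,d\pi$ and $\int Q\,d\pi$. Let $\cV=\int V(m)\,d\pi$ and $\cH=\int H(m)\,d\pi$.

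The integrand in \eqref{eq:orth} vanishes outside $\Omega_+$. Where $m\le1$ it is at most $(\mu^*)^r(1-m)(g-1)$. Where $m>1$ it equals
\[
\tfrac12(\mu-\mu^*)\big(|\nabla u-\nabla u^*|^2+|\nabla u^*|^2-|\nabla u|^2\big),
\]
which is at most $\frac12\mu|\nabla u-\nabla u^*|^2+(\mu^*)^r(1-m)(g-1)$, since $1-g^2\le2(1-g)$. Therefore
\begin{equation}\label{eq:half}
\tfrac12\cP\le\int(1-m)(g-1)\,d\pi .
\end{equation}

By Lemma \ref{le:scalar}(b), $\cV\le4\eps^{-2}\cB<\infty$. The positive part of $V'(m)m'(\mu^*)^r$ is integrable in space and locally in time. Indeed, it is at most $(\mu^*)^r$ where $m\le1$, because $m'\ge-m$. Where $m\ge1$ it is at most $\eps^{-1}\mu^{r-1}|\mu'|$, by \eqref{eq:Vprime}. So we may integrate the pointwise chain rule for $V(m)$. Lemma \ref{le:scalar}(a) and \eqref{eq:half} give
\[
\cV(t)-\cV(s)\le\int_s^t\big(\cD-\tfrac12\cP-\cH\big).
\]
By \eqref{eq:diss}, the function $\Phi=2(\cP+\cB)+\cV$ satisfies
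\[
\Phi(t)+\int_s^t\big(\cD+\tfrac12\cP+\cH\big)\le\Phi(s).
\]

Outside $\Omega_+$ the integrand of $\cB$ is $\mu^r/r\le\beta\mu^r\le2\beta\mu^r(\tau-1)^2+2\mu|\nabla u|^2$. On $\Omega_+$ we have $(\mu^*)^rm(g-1)^2\le\mu|\nabla u-\nabla u^*|^2$. Thus \eqref{eq:tau} and Lemma \ref{le:scalar}(c) yield $\eps\cB\le8\cD+8\cP+2\cH$. Since $\eps\cV\le2\cH$,
\[
\eps\Phi\le16\cD+18\cP+6\cH\le36\big(\cD+\tfrac12\cP+\cH\big).
\]
It follows that $\Phi$ is nonincreasing and that $(1+\frac\eps{36}(t-s))\Phi(t)\le\Phi(s)$. Subdividing $[0,t]$, we get $\Phi(t)\le e^{-\eps t/36}\Phi(0)$. Now \eqref{eq:rate} follows from \eqref{eq:gap} and from $2(\cP+\cB)\le\Phi\le6\eps^{-2}(\cP+\cB)$.

In particular $\cP$ and $\cB$ decay exponentially, and $\|\mu(t)\|_{L^r}$ is bounded. The integrand of $\cB$ is comparable to $|\mu-\mu^*|^2(\mu+\mu^*)^{r-2}$. Hence $\|\mu-\mu^*\|_{L^r}^{\max\{2,r\}}\le C\cB$, by H\"older's inequality when $r<2$. Finally,
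\[
\|\sigma-\sigma^*\|_{L^q}\le\|\mu\|_{L^r}^{1/2}\,\cP^{1/2}+\|\mu-\mu^*\|_{L^r}\|\nabla u^*\|_{L^p}.\qedhere
\]
\end{proof}

\subsection{Optimality of the rate}

\begin{Prop}\label{pr:sharp}
Let $\Omega$ be the unit ball of $\R^d$, $d\ge2$, and let $\langle f,\varphi\rangle=\int_\Omega\partial_1\varphi\,dx$. Suppose that, for some constants $C$ and $\lambda$, all finite-energy solutions satisfy
\[
\Ly(\mu(t))-\Ly(\mu^*)\le Ce^{-\lambda t}\big(\Ly(\mu_0)-\Ly(\mu^*)\big).
\]
Then $\lambda\le2(1-\beta)$.
\end{Prop}

\begin{proof}
Here $u^*=x_1$ and $\mu^*=1$. By Schauder theory, $\mu\mapsto|\mu\nabla u_\mu|^\beta-\mu$ is a $C^1$ vector field near $1$ in $C^{1/2}(\bO)$. Its derivative at $1$ is $-(\eps+\beta A)$, where $Ah=e_1\cdot\Pi(he_1)$ and $\Pi$ is the $L^2$ projection onto gradients. The operator $A$ is self-adjoint on $L^2$, and $\langle Ah,h\rangle=\|\Pi(he_1)\|_{L^2}^2$.

By \eqref{eq:gap} and \eqref{eq:orth}, $\Ly(\mu)-\Ly(1)$ is comparable to $\|\mu-1\|_{L^2}^2$ near $1$. Apply the hypothesis to $\mu_0=1+\eta h$, with $h$ smooth, and let $\eta\to0$ with $t$ fixed. With $C'$ independent of $h$ and $t$, we obtain
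\[
\|e^{-t(\eps+\beta A)}h\|_{L^2}^2\le C'e^{-\lambda t}\|h\|_{L^2}^2 .
\]
Jensen's inequality for the spectral measure of $h$ then gives $\lambda\le2\eps+2\beta\langle Ah,h\rangle/\|h\|_{L^2}^2$.

Take $h_k=\cos(kx_2)$, and let $\nu$ be the outer normal. Then $\int_\Omega h_k\partial_1\varphi=\int_{\partial\Omega}h_k\nu_1\varphi$. Since $h_k\nu_1\rightharpoonup0$ in $L^2(\partial\Omega)$ and the trace operator $H^1(\Omega)\to L^2(\partial\Omega)$ is compact, $\Pi(h_ke_1)\to0$ in $L^2$. As $\|h_k\|_{L^2}^2\to|\Omega|/2$, the claim follows.
\end{proof}

\section{Classical solutions of the extended DMK equations in the plane}

Now let $\Omega\subset\R^2$ be bounded and convex, with smooth boundary. We assume that $f$ has zero mean and that its extension by zero satisfies
\begin{equation}\label{eq:f}
f\in L^\infty\cap BV(\R^2),\qquad|\nabla f|(B_\rho)\le M\rho\quad\text{for every disc $B_\rho$ of radius $\rho$},
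\end{equation}
for some $M$. Lipschitz functions on $\Omega$ are allowed. So are piecewise constant functions with finitely many Lipschitz interfaces, like the one used in the tests of \cite{FCP} for $\beta<1$.

\begin{Theo}\label{th:reg}
Let $1/2<\beta<2\sqrt2-2$. There is $\alpha=\alpha(\beta,\Omega)\in(0,1)$ with the following property. For every $f$ as above and every Lipschitz $\mu_0>0$ on $\bO$, system \eqref{eq:sys} has a solution
\[
\mu\in C^1([0,\infty);C(\bO)),\qquad u\in C([0,\infty);C^1(\bO)),
\]
with $\mu(t)\ge e^{-t}\mu_0$ and
\[
\sup_{t\le T}\big(\|\mu(t)\|_{C^\alpha(\bO)}+\|\mu(t)\|_{H^1(\Omega)}+\|u(t)\|_{C^{1,\alpha}(\bO)}\big)<\infty\quad\text{for all }T<\infty .
\]
This solution satisfies the conclusions of Theorem \ref{th:rate}. On every compact set $S\subset\bO\setminus\supp f$, the norms $\|\mu(t)\|_{C^\alpha(S)}$ are bounded for $t\in[0,\infty)$, and $\mu(t)\to\mu^*$ uniformly and exponentially fast.
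\end{Theo}

Here ``classical'' means that \eqref{eq:dyn} and the boundary condition hold at every point, and that \eqref{eq:ell} holds weakly with a H\"older continuous flux. Potentials are normalized to have zero mean. We may assume $f\not\equiv0$. The letters $c,C$ denote positive constants that depend only on $\beta$ and $\Omega$.

We use two standard Schauder estimates for the Neumann problem (see \cite{Lie}). First, $\|u_\mu\|_{C^{1,\alpha}}$ is bounded in terms of $\|\mu\|_{C^\alpha}$, $\min\mu$ and $\|f\|_{L^\infty}$. Second, if $\mu\in C^{1,\alpha}$ and $f\in C^\alpha$, then $u_\mu\in C^{2,\alpha}$, with the usual estimate.

\subsection{The approximating dynamics}

Let $a_0\in(0,1/2)$ be a constant depending only on $\beta$, to be fixed in Proposition \ref{pr:jac}, and let $0<\delta<a_0/3$. Choose a smooth function $\chi$ with
\[
\chi=2\delta\ \text{ on }[0,\delta],\qquad\chi(a)=a\ \text{ for }a\ge3\delta,\qquad0\le\chi'\le1 .
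\]
Then $a\le\chi(a)\le a+2\delta$. We replace \eqref{eq:dyn} by
\begin{equation}\label{eq:app}
\mu'=\mu\,(\chi(a)-1),\qquad a=\frac{|\sigma|^\beta}\mu,\qquad\sigma=\mu\nabla u_\mu .
\end{equation}
The right side is a smooth function of $(\mu,\sigma)\in(0,\infty)\times\R^2$.

We also smooth the data. With a standard mollifier $\varrho_\delta$, let
\[
f_\delta=f*\varrho_\delta-c_\delta\,|f|*\varrho_\delta,
\]
where $c_\delta\to0$ is chosen so that $\int_\Omega f_\delta=0$. For small $\delta$ these functions satisfy \eqref{eq:f} on $\R^2$ with uniform constants. They converge to $f$ in $L^2$, and they vanish at distance larger than $\delta$ from $\supp f$. We approximate $\mu_0$ uniformly by smooth functions, with uniform Lipschitz and positive lower bounds. Until Section \ref{se:limit} the data are these smooth ones, and we omit the index $\delta$.

For any $\alpha\in(0,1)$, the map $\mu\mapsto\nabla u_\mu$ is smooth from the positive functions of $C^{1,\alpha}(\bO)$ into $C^{1,\alpha}(\bO;\R^2)$. Thus \eqref{eq:app} is a locally Lipschitz ordinary differential equation in $C^{1,\alpha}(\bO)$, and it has a maximal solution on some interval $[0,T_\delta)$. Since $|\nabla u|^2=a^{2/\beta}\mu^{r-1}$,
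\[
\frac d{dt}\Ly(\mu)=-\frac12\int_\Omega\mu^r(\chi(a)-1)(a^{2/\beta}-1)\,dx\le0 .
\]
Consequently, with $K_0$ independent of $t$ and $\delta$,
\begin{equation}\label{eq:apriori}
\mu(t)\ge e^{-t}\mu_0,\qquad\int_\Omega\mu(t)\,dx\le K_0 .
\end{equation}

\subsection{A Jacobian inequality}

Define the continuous function
\[
w(a)=\begin{cases}a,&a\ge a_0,\\ a^2/a_0,&\delta\le a\le a_0,\\ (\delta^2/a_0)(a/\delta)^{2/\beta},&0\le a\le\delta.\end{cases}
\]
It satisfies $w\le\min\{a,a^2/a_0\}$. On the three intervals, $j=aw'/w$ equals $1$, $2$ and $2/\beta$, respectively. Set
\[
\kappa=\frac{2-\beta}4,\qquad W=\mu^\kappa w(a),\qquad Z=\sqrt W\,\frac\sigma{|\sigma|},\qquad X=W\frac\sigma{|\sigma|^2}.
\]
Where $a<\delta$, we have $W=\text{const}\cdot\mu^{\kappa-2/\beta}|\sigma|^2$. So $Z$ and $X$ extend by zero across $\{\sigma=0\}$ to Lipschitz vector fields on $\bO$. Both are tangent to $\partial\Omega$. Since $1<1/\beta<2$,
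\begin{equation}\label{eq:X}
|X|=\mu^{\kappa-1/\beta}\,w(a)\,a^{-1/\beta}\le a_0^{1-1/\beta}\mu^{\kappa-1/\beta}.
\end{equation}
The quantity that we want to control is
\[
Y=\mu^\kappa|\nabla\log\mu|^2=\frac4{\kappa^2}|\nabla\mu^{\kappa/2}|^2 .
\]

\begin{Prop}\label{pr:jac}
If $a_0=a_0(\beta)$ is small enough, then at each time and a.e.\ in $\Omega$,
\begin{equation}\label{eq:jac}
\frac\kappa2\Big(Y'+\frac\kappa2Y\Big)+c\,|\nabla Z|^2\le\beta N+Cf^2\mu^{\kappa-2/\beta},
\end{equation}
where $N=-2\det\nabla Z-f\,\Div X$. The constants do not depend on $\delta$.
\end{Prop}

\begin{proof}
Almost everywhere on $\{\sigma=0\}$ we have $\nabla\sigma=0$, hence $\nabla Z=\nabla X=0$. There $Y'=\kappa(2\delta-1)Y$, and \eqref{eq:jac} holds because $\delta<1/4$.

Near a point where $\sigma\ne0$, write $\sigma=e^s(\cos\theta,\sin\theta)$. The subscripts $\parallel$ and $\perp$ denote components along $(\cos\theta,\sin\theta)$ and $(-\sin\theta,\cos\theta)$. On the scalars $s$ and $\theta$ they denote the components of the gradient. Put
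\[
v=\nabla\log\mu,\qquad b=\nabla\log a,\qquad L=\nabla\log W=\kappa v+jb,\qquad F=\frac f{|\sigma|}.
\]
On the level sets $\{a=\delta\}$ and $\{a=a_0\}$ we have $b=0$ a.e., so either adjacent value of $j$ may be used there. The definition of $a$ and the equations $\Div\sigma=-f$, $\operatorname{curl}(\sigma/\mu)=0$ give
\begin{equation}\label{eq:frame}
\beta\nabla s=b+v,\qquad\theta_\perp=-s_\parallel-F,\qquad\theta_\parallel=s_\perp-v_\perp=\frac{b_\perp+\eps v_\perp}\beta .
\end{equation}
Direct differentiation yields
\begin{gather*}
|\nabla Z|^2=W\big(\tfrac14|L|^2+|\nabla\theta|^2\big),\qquad2\det\nabla Z=W(L_\parallel\theta_\perp-L_\perp\theta_\parallel),\\
f\,\Div X=WF(L_\parallel-2s_\parallel-F).
\end{gather*}
The terms $WFL_\parallel$ cancel in $N$, and we obtain
\begin{equation}\label{eq:N}
\beta N=W\Big(L_\parallel(b_\parallel+v_\parallel)+L_\perp(b_\perp+\eps v_\perp)+\beta(F^2+2s_\parallel F)\Big).
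\end{equation}
On the other hand, \eqref{eq:app} gives $v'=\chi'(a)\,a\,b$, so that
\begin{equation}\label{eq:Y}
Y'+\kappa Y=\mu^\kappa\big(2\chi'(a)\,a\,b\cdot v+\kappa\chi(a)|v|^2\big).
\end{equation}

\emph{Case $a\le a_0$.} Here $2\le j\le4$ and $W|v|^2\le a_0Y$. By \eqref{eq:frame},
\[
\beta(F^2+2s_\parallel F)=\beta\theta_\perp^2-\beta^{-1}(b_\parallel+v_\parallel)^2 .
\]
Hence
\[
\beta N\ge W\Big(\big(2-\tfrac1\beta\big)|b|^2+\beta\theta_\perp^2-C|v|(|b|+|v|)\Big).
\]
We have $\beta>1/2$ and $|\nabla Z|^2\le CW(|b|^2+|v|^2+\theta_\perp^2)$. It follows that
\[
\beta N\ge c\,\big(W|b|^2+|\nabla Z|^2\big)-Ca_0Y,
\]
with $c,C$ independent of $a_0$ and $\delta$. Moreover $\chi(a)\le a_0$, and $\chi'(a)a\le\sqrt{a_0w}$ because $\chi'$ vanishes on $[0,\delta]$. Thus \eqref{eq:Y} gives
\[
Y'+\kappa Y\le\sqrt{a_0}\,W|b|^2+2\sqrt{a_0}\,Y .
\]
We fix $a_0$ so small that the last two inequalities imply \eqref{eq:jac}.

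\emph{Case $a>a_0$.} Now $j=1$, $\chi(a)=a$ and $W=\mu^\kappa a$. From \eqref{eq:N} and \eqref{eq:Y},
\[
\beta N-\frac\kappa2(Y'+\kappa Y)=W\Big(G_1(b_\parallel,v_\parallel)+G_\eps(b_\perp,v_\perp)+\beta(F^2+2s_\parallel F)\Big),
\]
where
\[
G_\lambda(x,y)=x^2+\lambda xy+\kappa\Big(\lambda-\frac\kappa2\Big)y^2 .
\]
The form $G_\lambda$ is positive definite exactly when $(\lambda-2\kappa)^2<2\kappa^2$. For both $\lambda=1$ and $\lambda=\eps$ we have $|\lambda-2\kappa|=\beta/2$. The condition therefore reads $\sqrt2\,\beta<2-\beta$, that is, $\beta<2\sqrt2-2$. Using $|s_\parallel|\le(|b|+|v|)/\beta$ and Young's inequality, we conclude that
\[
\beta N-\frac\kappa2(Y'+\kappa Y)\ge cW(|b|^2+|v|^2)-CWF^2 .
\]
Finally, $|\nabla Z|^2\le CW(|b|^2+|v|^2+F^2)$, and
\[
WF^2=f^2\mu^{\kappa-2/\beta}a^{1-2/\beta}\le a_0^{1-2/\beta}f^2\mu^{\kappa-2/\beta}.
\]
This proves \eqref{eq:jac}.
\end{proof}

\subsection{H\"older estimates}

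For $x_0\in\bO$ write $\Omega_\rho=\Omega\cap B_\rho(x_0)$. Let $\eta\in C_c^\infty(B_{2\rho}(x_0))$ satisfy $0\le\eta\le1$, $\eta=1$ on $B_\rho(x_0)$ and $|\nabla\eta|\le2/\rho$. The next lemma uses the divergence structure of the Jacobian in the usual way.

\begin{Lemma}\label{le:det}
There is $\rho_0=\rho_0(\Omega)\in(0,1/2]$ with the following property. If $\rho\le\rho_0$, $\tau>0$, and $Z$ is a Lipschitz field tangent to $\partial\Omega$, then $I=\big|\int_\Omega\eta^2\det\nabla Z\,dx\big|$ satisfies
\begin{align}
I&\le\tau\int_\Omega\eta^2|\nabla Z|^2+\frac{C_\tau}{\rho^2}\int_{\Omega_{2\rho}}|Z|^2,\label{eq:I1}\\
I&\le\tau\int_{\Omega_{2\rho}}|\nabla Z|^2+C_\tau\int_{\Omega_{2\rho}\setminus\Omega_\rho}|\nabla Z|^2+C_\tau\int_{\Omega_{2\rho}}|Z|^2,\label{eq:I2}
\end{align}
where $C_\tau$ depends only on $\tau$ and $\Omega$.
\end{Lemma}

\begin{proof}
If $B_{2\rho}(x_0)$ meets $\partial\Omega$, let $R(x)$ be the rotation that takes the oriented unit tangent at the boundary point nearest to $x$ to $(1,0)$. Otherwise let $R$ be the identity. For $\rho_0$ small, $R$ is smooth and $|\nabla R|\le C$. The field $\tilde Z=RZ$ satisfies $\tilde Z_2=0$ on $\partial\Omega\cap B_{2\rho}(x_0)$, and
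\[
|\nabla\tilde Z|\le|\nabla Z|+C|Z|,\qquad|\det\nabla\tilde Z-\det\nabla Z|\le C|Z|(|\nabla Z|+|Z|).
\]
For every constant $k$, integration by parts gives
\[
\int_\Omega\eta^2\det\nabla\tilde Z\,dx=-2\int_\Omega\eta\,(\tilde Z_1-k)\det(\nabla\eta,\nabla\tilde Z_2)\,dx .
\]
There is no boundary term, because $\tilde Z_2$ vanishes on the boundary. The choice $k=0$ and Young's inequality give \eqref{eq:I1}.

For \eqref{eq:I2}, let $k$ be the mean of $\tilde Z_1$ on the convex set $\Omega_{2\rho}$. The Poincar\'e constant of a convex set is at most a universal multiple of its diameter. So the right side is bounded by $C\|\nabla\tilde Z\|_{L^2(\Omega_{2\rho})}\|\nabla\tilde Z\|_{L^2(\Omega_{2\rho}\setminus\Omega_\rho)}$, and we apply Young's inequality again.
\end{proof}

\begin{Prop}\label{pr:holder}
There is $\alpha=\alpha(\beta,\Omega)\in(0,1/2)$ such that, for $T<T_\delta$,
\[
\|\mu(T)\|_{C^\alpha(\bO)}+\|\mu(T)\|_{H^1(\Omega)}\le K(T),
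\]
where $K$ is a locally bounded function on $[0,\infty)$ that does not depend on $\delta$. If $S\subset\bO$ is compact and disjoint from the support of the original forcing, then $\|\mu(T)\|_{C^\alpha(S)}$ is bounded independently of $T$ and of small $\delta$.
\end{Prop}

\begin{proof}
Fix $x_0\in\bO$ and $0<\rho_1\le\rho_0$. We denote by $K$ constants that may depend on the data, on $\rho_1$ and, in a locally bounded way, on $T$. They do not depend on $x_0$, $\delta$ or $\rho\le\rho_1$. Put
\[
\gamma(t)=e^{\kappa(t-T)/2},\qquad E(\rho)=\int_0^T\gamma\int_{\Omega_\rho}|\nabla Z|^2\,dx\,dt .
\]

We first bound the lower-order terms. By \eqref{eq:app},
\[
|Z|^2=W\le\mu^\kappa\chi(a)=\mu^\kappa+\kappa^{-1}(\mu^\kappa)' .
\]
Integration by parts in time gives $\int_0^T\gamma\,(\mu^\kappa)'\,dt\le\mu(T)^\kappa$. Since $\kappa<1/2$, \eqref{eq:apriori} and H\"older's inequality give $\int_{\Omega_{2\rho}}\mu^\kappa\le K\rho$. Hence
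\begin{equation}\label{eq:Zlow}
\int_0^T\gamma\int_{\Omega_{2\rho}}|Z|^2\,dx\,dt\le K\rho .
\end{equation}
The field $X$ is tangent to $\partial\Omega$, and it is bounded by $K$ because of \eqref{eq:X} and \eqref{eq:apriori}. Using \eqref{eq:f}, we get for $t\le T$
\begin{equation}\label{eq:flow}
\Big|\int_\Omega\eta^2f\,\Div X\Big|=\Big|\int_\Omega X\cdot\nabla(\eta^2f)\Big|\le K\rho,\qquad\int_\Omega\eta^2f^2\mu^{\kappa-2/\beta}\le K\rho .
\end{equation}
Also $\int_\Omega\eta^2Y(0)\le K\rho$, since $\mu_0$ is Lipschitz and bounded below.

Multiply \eqref{eq:jac} by $\gamma\eta^2$ and integrate over $(0,T)\times\Omega$. This gives
\begin{equation}\label{eq:cacc}
\int_{\Omega_\rho}Y(T)\,dx+\int_0^T\gamma\int_\Omega\eta^2|\nabla Z|^2\,dx\,dt\le C\int_0^T\gamma\,I(t)\,dt+K\rho .
\end{equation}
With $\rho=\rho_1$, \eqref{eq:I1} and \eqref{eq:Zlow} show that $E(\rho_1)\le K$. For $2\rho\le\rho_1$, \eqref{eq:I2} and \eqref{eq:Zlow} give
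\begin{equation}\label{eq:hole}
\int_{\Omega_\rho}Y(T)\,dx+E(\rho)\le\tfrac12E(2\rho)+C\big(E(2\rho)-E(\rho)\big)+K\rho .
\end{equation}
Adding $CE(\rho)$ to both sides, we find
\[
E(\rho)\le\vartheta E(2\rho)+K\rho,\qquad\vartheta=\frac{C+1/2}{C+1}<1 .
\]
Choose $\alpha\in(0,1/2)$ with $\vartheta<2^{-2\alpha}$. Iteration gives $E(\rho)\le K\rho^{2\alpha}$. Returning to \eqref{eq:hole},
\begin{equation}\label{eq:morrey}
\int_{\Omega_\rho}|\nabla\mu(T)^{\kappa/2}|^2\,dx\le K\rho^{2\alpha}\qquad(2\rho\le\rho_1).
\end{equation}

Take $\rho_1=\rho_0$. By Morrey's Dirichlet growth theorem, \eqref{eq:morrey} bounds the $C^\alpha$ seminorm of $\mu(T)^{\kappa/2}$ on $\bO$. Together with \eqref{eq:apriori}, this bounds $\sup\mu(T)$. Since $2/\kappa>1$, the bounds for $\mu(T)$ in $C^\alpha$ and in $H^1$ follow.

The dependence of $K$ on $T$ entered only through \eqref{eq:flow}, and those terms vanish if $f=0$ on $\Omega_{2\rho_1}$. Given $S$, we can choose $\rho_1$ so that this holds for all $x_0$ in a neighborhood of $S$ in $\bO$ and all small $\delta$. Then \eqref{eq:morrey} holds at these points with $K$ independent of $T$. The local form of Morrey's theorem and \eqref{eq:apriori} prove the last assertion.
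\end{proof}

\subsection{Passage to the limit}\label{se:limit}

\begin{proof}[Proof of Theorem \ref{th:reg}]
The exponent of Proposition \ref{pr:holder} does not depend on the space in which \eqref{eq:app} was solved. So we may work in $C^{1,\alpha}$ with this $\alpha$.

Suppose that $T_\delta<\infty$. On $[0,T_\delta)$ the conductivity is bounded in $C^\alpha$ and bounded away from zero. Hence $\nabla u$ and $\sigma$ are bounded in $C^\alpha$. The Schauder estimate for
\[
-\Delta u=\frac{f_\delta+\nabla\mu\cdot\nabla u}\mu\quad\text{in }\Omega,\qquad\partial_\nu u=0\quad\text{on }\partial\Omega
\]
gives $\|\sigma\|_{C^{1,\alpha}}\le K_\delta(1+\|\mu\|_{C^{1,\alpha}})$. The right side of \eqref{eq:app} is a smooth function of $(\mu,\sigma)$, and these are bounded in $C^\alpha$. The chain rule therefore gives
\[
\|\mu'\|_{C^{1,\alpha}}\le K_\delta(1+\|\mu\|_{C^{1,\alpha}}).
\]
By Gronwall's lemma, $\mu(t)$ has a positive limit in $C^{1,\alpha}$ as $t\to T_\delta$. This contradicts maximality, so $T_\delta=\infty$.

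We now restore the index $\delta$. On each interval $[0,T]$, and uniformly in $\delta$, $\mu_\delta$ is bounded in $C^\alpha\cap H^1$ and bounded away from zero. Thus $u_\delta$ is bounded in $C^{1,\alpha}$, and $\mu_\delta'$ is bounded. By the Arzel\`a--Ascoli theorem, a subsequence of $\mu_\delta$ converges locally uniformly on $[0,\infty)\times\bO$ to a function $\mu$ with the same bounds.

For each $t$, the sequence $u_\delta(t)$ is precompact in $C^1(\bO)$, and every limit point solves \eqref{eq:ell} with conductivity $\mu(t)$. So $u_\delta(t)\to u(t)=u_{\mu(t)}$ in $C^1(\bO)$. The same compactness argument shows that $u$ is continuous in $t$ with values in $C^1(\bO)$. Since
\[
0\le\mu_\delta\chi(a_\delta)-|\sigma_\delta|^\beta\le2\delta\mu_\delta,
\]
dominated convergence gives $\mu(t)=\mu_0+\int_0^t(|\sigma|^\beta-\mu)\,ds$. Hence $\mu\in C^1([0,\infty);C(\bO))$, and \eqref{eq:sys} holds.

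This is a finite-energy solution, so Theorem \ref{th:rate} applies. By Proposition \ref{pr:holder}, $\mu(t)$ is bounded in $C^\alpha$, uniformly in $t$, on a compact neighborhood of $S$ in $\bO\setminus\supp f$. The $L^r$ limit $\mu^*$ inherits this bound. Interpolation between $C^\alpha$ and $L^r$ turns the exponential convergence in $L^r$ into exponential uniform convergence on $S$.
\end{proof}

\begin{Remark}\label{re:half}
The $H^1$ bound fails for $\beta\le1/2$, even for smooth data. In the unit disc take $f=1-2|x|^2$ and $\mu_0=1$. The radial solution has $|\sigma|=\frac12|x|(1-|x|^2)$ at all times, so
\[
\mu(t)=e^{-t}+(1-e^{-t})\Big(\frac{|x|(1-|x|^2)}2\Big)^\beta .
\]
For $t>0$ this function belongs to $H^1$ if and only if $\beta>1/2$. It is nevertheless H\"older continuous for every $\beta$.
\end{Remark}

\section{Conclusions and discussion}

For every $0<\beta<1$, the extended DMK dynamics reaches the minimum of $\Ly$ on the time scale $p-1$, up to a logarithmic factor, whatever the dimension, the domain and the forcing. Proposition \ref{pr:sharp} shows that the order of the exponential rate is correct. In particular, the convergence predicted in \cite[Conjecture 1]{FCP} holds for all global finite-energy solutions with $0<\beta<1$, in the norms of Theorem \ref{th:rate}. Because the norm for the potential is weighted by $\mu$, we make no assertion about $\nabla u$ on the set where $\mu^*=0$.

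In the plane, for $1/2<\beta<2\sqrt2-2$, existence no longer has to be assumed: there is a solution that is classical for all times and converges in this way. The range contains the value $\beta=0.75$ tested in \cite{FCP}.

We have not proved that this solution is unique. The obstacle is that $|\sigma|^\beta$ is not Lipschitz at $\sigma=0$. We also do not prove global classical existence for $d\ge3$ or for other values of $\beta$. By Remark \ref{re:half}, the case $\beta\le1/2$ requires an estimate that does not pass through $H^1$. The upper bound $2\sqrt2-2$ is where the forms $G_1$ and $G_\eps$ degenerate, and we do not know whether singularities can form above it.

\begin{thebibliography}{99}

\bibitem{BDS} A.~Kh. Balci, L.~Diening and J.~Storn, \emph{Relaxed Ka\v canov scheme for the $p$-Laplacian with large $p$}, arXiv:2210.06402.

\bibitem{BI} B.~Bojarski and T.~Iwaniec, \emph{$p$-harmonic equation and quasiregular mappings}, Banach Center Publ. 19 (1987), 25--38.

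\bibitem{Bon} V.~Bonifaci, \emph{On the convergence time of a natural dynamics for linear programming}, arXiv:1611.06729.

\bibitem{BMV} V.~Bonifaci, K.~Mehlhorn and G.~Varma, \emph{Physarum can compute shortest paths}, arXiv:1106.0423.

\bibitem{CM} A.~Cianchi and V.~G. Maz'ya, \emph{Second-order $L^2$-regularity in nonlinear elliptic problems}, arXiv:1703.07446.

\bibitem{DS} L.~Damascelli and B.~Sciunzi, \emph{Regularity, monotonicity and symmetry of positive solutions of $m$-Laplace equations}, J. Differential Equations 206 (2004), 483--515.

\bibitem{FCP18} E.~Facca, F.~Cardin and M.~Putti, \emph{Towards a stationary Monge--Kantorovich dynamics: the Physarum Polycephalum experience}, SIAM J. Appl. Math. 78 (2018), 651--676.

\bibitem{FCP} E.~Facca, F.~Cardin and M.~Putti, \emph{Branching structures emerging from a continuous optimal transport model}, arXiv:1811.12691.

\bibitem{FP} E.~Facca and F.~Piazzon, \emph{Transport energy}, arXiv:1909.04417.

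\bibitem{HMZ25} J.~Haskovec, P.~Markowich and S.~Zampini, \emph{Gradient flows for the $p$-Laplacian arising from biological network models: a novel dynamical relaxation approach}, arXiv:2510.15379.

\bibitem{HMZ26} J.~Haskovec, P.~Markowich and S.~Zampini, \emph{Variational relaxation and gradient flows for degenerate elliptic conductivity problems}, arXiv:2610.33173.

\bibitem{Lie} G.~M. Lieberman, \emph{Oblique Derivative Problems for Elliptic Equations}, World Scientific, 2013.

\bibitem{Man} J.~J. Manfredi, \emph{$p$-harmonic functions in the plane}, Proc. Amer. Math. Soc. 103 (1988), 473--479.

\bibitem{Wid} K.-O. Widman, \emph{H\"older continuity of solutions of elliptic systems}, Manuscripta Math. 5 (1971), 299--308.

\end{thebibliography}

\end{document}
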